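\documentclass[12pt]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\lmax}{\lambda_{\rm max}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\HH}{\mathbb H}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newenvironment{pf}[1][Proof]{\par\medskip\noindent{\bf #1:} }{\hfill$\square$\par\bigskip}

\title{Reliability of Acyclic Oscillator Networks:\\
Negative Exponents and Their Exceptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin, Shea-Brown and Young proved that an acyclic network of pulse-coupled
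phase oscillators driven by white noise has no positive Lyapunov exponent
if its stationary measure has a density. They expected the top exponent to
be typically negative when no oscillator rotates freely. We settle this
question for their model, with Stratonovich noise or with independent It\^o
stimuli. On every acyclic graph, for almost all frequencies and couplings,
one of two things happens. Either some unstimulated oscillator hears only
constant signals in the stationary regime, or the top exponent is negative
and any two initial states almost surely merge exponentially fast. No
density is assumed. Without free-rotating oscillators, the first case does
not occur in excitatory networks, nor, for narrow pulses, in an explicit
range of mixed couplings. Chains of at most three oscillators, stimulated
at the head, are reliable for all parameters. Chains of four can have top
exponent zero on an open set of parameters, and at infinitely many
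frequencies even when all couplings are excitatory.
\end{abstract}

\begin{small}
\tableofcontents
\end{small}

\section*{Introduction}
\addcontentsline{toc}{section}{Introduction}

A driven network is called reliable if its response to a given stimulus
eventually forgets the initial state. This paper concerns the reliability
of the networks of phase oscillators introduced by Lin, Shea-Brown and Young
\cite{I,II,LSY}. Their main theorem on larger networks
\cite[Theorem 2]{II} says that if the connection graph is acyclic and the
stationary measure has a density, then the top Lyapunov exponent satisfies
$\lmax\le0$. Reliability requires more. They expected that typically
$\lmax<0$ as soon as every oscillator receives a stimulus or a connection,
but left this open even for two oscillators \cite[Sect.~3.2]{I}. They also
pointed out that a negative exponent gives only finitely many random sinks,
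whereas reliability asks for a single one.

We answer both questions. The model is recalled in Sect.~1. The noise is of
Stratonovich type; It\^o noise is also covered if no oscillator shares its
stimulus with one upstream of it. We work with a strong property, {\it
uniform reliability}, which implies $\lmax<0$, a unique stationary measure,
a single random sink, and almost sure exponential convergence of any two
trajectories.

The central step is in Sect.~2. Suppose an oscillator lies downstream of a
uniformly reliable network, and its stationary input is not constant. We
show that the enlarged network is uniformly reliable for all intrinsic
frequencies of that oscillator outside a locally finite set (Theorem~1).
Neither a density nor a bracket condition is needed.

Sect.~3 treats whole networks. For almost all frequencies and couplings, an
acyclic network is uniformly reliable unless it is {\it blocked}, meaning
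that some unstimulated oscillator hears only constant signals (Theorem~2).
If no oscillator rotates freely, blocking is impossible when the couplings
are excitatory, and also when the pulses are narrow and each oscillator
satisfies $2\sum_j|a_{ji}|+\eps_i^2<\pi\omega_i$. For a class of networks in
which every oscillator is close to a stimulus, no parameters need be
excluded (Theorem~3). This class contains the feedforward pair of \cite{I}.

The examples in Sect.~4 show that both kinds of exception are real. In
particular, the expectation in \cite{II} fails on an open set of parameters
if inhibition is unrestricted.

Several tools come from earlier work. The invariance principle
\cite{Led,Cra,AV,Mal} gives contraction on circle fibers unless there is an
invariant family of measures; see \cite{Mat,BMNNT} for Markov driving. Our
task is to decide when such a family exists. The oscillator equation is a
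Riccati equation, so this is close to the question of positive Lyapunov
exponents for Schr\"odinger operators. There, Kotani's theorem \cite{Kot}
treats nondeterministic potentials at almost every energy. Discrete
exceptional sets are known for continuum Anderson models \cite{DSS,Buc} and
for potentials generated by hyperbolic maps \cite{ADZ}. Pastur and Shamis
\cite{PS} treat all energies for lattice operators driven by Markov chains
with an $L^2$ gap. We take from \cite{Buc} the idea of combining analyticity
in the spectral parameter with an inverse spectral theorem. The input deep
inside a network is generated by a very degenerate diffusion and is not made
of independent pieces. The main new ingredient is a substitute for
independence: we resample the input between fixed states of the upstream
network, and show by a dimension count that this really changes it.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
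\section{Setting and notion of reliability}

\subsection{Driven oscillator networks}

The phases $\theta_1,\dots,\theta_N\in S^1=\R/\mathbb Z$ obey
\begin{equation}\label{model}
d\theta_i=\omega_i\,dt+z(\theta_i)\big(u_i\,dt+\eps_i\circ dW^{s(i)}\big),
\qquad u_i=\sum_{j\ne i}a_{ji}\,g(\theta_j).
\end{equation}
Here $\omega_i>0$ and
$z(\theta)=\frac1{2\pi}(1-\cos2\pi\theta)=\frac1\pi\sin^2\pi\theta$. The
pulse $g\ge0$ is $C^1$ on $S^1$, has integral $1$, and vanishes outside
$(-b,b)$, where $b\le\frac1{10}$. (In \cite{II}, $b\approx\frac1{20}$.) The
stimuli $W=(W^1,\dots,W^q)$ are independent Brownian motions with joint law
$\PP$. Oscillator $i$ {\it hears} stimulus $s(i)$ if $\eps_i\neq0$. Several
oscillators may hear the same stimulus.

We write $j\to i$, and call $j$ a {\it parent} of $i$, if $a_{ji}\ne0$. The
{\it ancestors} of $i$ are the oscillators from which a directed path leads
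to $i$. The graph is assumed acyclic throughout. An oscillator with no parent
and no stimulus is {\it free-rotating}.

\bigskip\noindent{\bf Convention on the noise.} As in \cite[Sect.~2.2]{I},
Eq.~\eqref{model} is a Stratonovich equation. Our statements and proofs also
cover the It\^o equation, {\it provided no oscillator hears the same stimulus
as one of its ancestors}. In that case one adds
$-\frac12\eps_i^2zz'(\theta_i)$ to the drift in \eqref{model}.

\bigskip
For $w\in\R^q$, the {\it kick} $\Psi_w$ applies to each $\theta_i$ the
time-$\eps_iw^{s(i)}$ map of the vector field $z$. Note that $z$ has just two
orbits, $\{0\}$ and $S^1\setminus\{0\}$, and that all its trajectories tend
to $0$.

\begin{lemma}\label{flow}
The stochastic flow $F_t=F_t^W$ of \eqref{model} can be defined, as a cocycle
of $C^1$ diffeomorphisms of $\T^N$, for every continuous path $W$ with
$W(0)=0$. For piecewise $C^1$ paths it solves \eqref{model} as an ordinary
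differential equation. Moreover:
\begin{itemize}
\item[(a)] The trajectory $(F_t^Wx)_{t\le T}$ is a $C^1$ function of $(x,W)$
in the uniform norms. Both $F_t^Wx$ and $DF_t^W(x)$ are jointly continuous in
$t,x,W$ and the parameters.
\item[(b)] If $W$ runs linearly from $0$ to $w$ during $[0,\delta]$, then
$F^W_\delta\to\Psi_w$ uniformly as $\delta\to0$.
\item[(c)] The Lipschitz constants of $F_t$ and $F_t^{-1}$, $t\le T$, are
bounded by a random variable $L_T$ with moments of all orders. One $L_T$
serves for any compact set of parameters.
\end{itemize}
\end{lemma}

\begin{pf}
The noise fields commute, so the Doss--Sussmann construction \cite{Sus}
applies. If $V$ is the drift, then $F_t=\Psi_{W(t)}\circ G_t$, where $G_t$ is
the flow of $\dot y=D\Psi_{W(t)}(y)^{-1}V(\Psi_{W(t)}y)$. Parts (a) and (b)
follow from the usual dependence of solutions on parameters. The cocycle
identity holds for smooth paths and passes to uniform limits.

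For (c), cut $[0,T]$ at the successive times $\tau_1<\tau_2<\cdots$ at which
$W$ has moved a distance $1$ since the previous cut. On each piece the flow
and its inverse have Lipschitz constants at most some $K$, locally uniformly
in the parameters. Take $L_T=K^{n+1}$, where $n$ is the number of cuts. For
every $s>0$ we have $\PP(n\ge m)\le e^{sT}(\E e^{-s\tau_1})^m$, so $n$ has all
exponential moments.
\end{pf}

Two consequences will be used repeatedly. The first holds because Wiener
measure has full support. The second follows from the Cameron--Martin theorem
and Fubini's theorem.
\begin{itemize}
\item[(S)] The support of a stationary measure is mapped into itself by every
$F_t^W$ and every kick. The same is true for the two-point motion
$(F_tx,F_ty)$.
\item[(CM)] Let $h_1,\dots,h_m$ be smooth paths on $[0,T]$ starting at $0$,
and let $\mu$ be a probability measure on $\T^N$. Suppose a property of
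$(x,W|_{[0,T]})$ holds $\mu\times\PP$-a.e. Then for $\mu\times\PP$-a.e.\
$(x,W)$, it holds at $(x,W+\sum s_jh_j)$ for Lebesgue-a.e.\ $s\in\R^m$.
\end{itemize}

\subsection{Uniform reliability and Lyapunov exponents}

Let $d$ be the flat distance on the torus.

\begin{definition}
A network is {\rm uniformly reliable} if there are $\beta\in(0,1]$ and $c,C>0$
such that
\begin{equation}\label{UR}
\E\,d(F_tx,F_ty)^\beta\le Ce^{-ct}d(x,y)^\beta\qquad
\text{for all } x,y \text{ and } t\ge0.
\end{equation}
\end{definition}

For an ergodic stationary measure $\mu$, the top exponent $\lmax$ is the
$\mu\times\PP$-a.e.\ limit of $\frac1t\log\|DF_t(x)\|$. The {\it sample
measures} are the almost sure limits of $\mu$ transported by the flow from
time $-t$ to time $0$, as $t\to\infty$. The next proposition relates these
notions to \eqref{UR}. Arguments of this kind are well known (compare
\cite{FGS,BM}); we prove the version we need.

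\begin{proposition}\label{crit}
\begin{itemize}
\item[(a)] A uniformly reliable network has a unique stationary measure
$\mu$, and $F_tx\to\mu$ in law for every $x$. Its sample measures are point
masses, $\lmax<0$, and for all $x,y$,
\[
\limsup_{t\to\infty}\tfrac1t\log d(F_tx,F_ty)\le\lmax\qquad\text{a.s.}
\]
\item[(b)] Suppose every ergodic stationary measure has $\lmax<0$, and the
support of every ergodic stationary measure of the two-point motion meets the
diagonal. Then the network is uniformly reliable.
\item[(c)] Uniform reliability is an open condition on the parameters.
\end{itemize}
\end{proposition}

\begin{pf}
Compactify $\{(x,y):x\ne y\}$ by adding the unit tangent bundle, which records
the direction from which $y$ approaches $x$. Call the result $\hat M$, and the
added part $\partial\hat M$. The flow defines a Feller semigroup $P_t$ on
$\hat M$. The additive cocycle
$\chi_t=\log\big(d(F_tx,F_ty)/d(x,y)\big)$ extends continuously to
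$\partial\hat M$ as $\log|DF_t(x)v|$, and $|\chi_t|\le\log L_t$. With
$\phi=\E\chi_1$, we have $\E\chi_T=\int_0^TP_t\phi\,dt+O(1)$ uniformly on
$\hat M$. Let $K$ be $\hat M$ or $\partial\hat M$. Taking a limit of
occupation measures started at maximizing points, we get a stationary measure
$m$ on $K$ with
\begin{equation}\label{KB}
\limsup_{T\to\infty}\frac1T\max_K\E\chi_T\le\int\phi\,dm .
\end{equation}
If $m$ is carried by $\partial\hat M$, then
$\int\phi\,dm\le\frac1n\int\E\log\|DF_n\|\,dm$ for all $n$. In that case the
right side of \eqref{KB} is at most an average of $\lmax$ over ergodic
stationary measures. Also, since $e^s\le1+s+s^2e^{|s|}$, on any compact subset
of $\hat M$,
\begin{equation}\label{mom}
\max\E\chi_T<\lambda T\quad\Longrightarrow\quad
\max\E e^{\beta\chi_T}\le e^{\beta\lambda T}\ \text{ for all small }\beta>0.
\end{equation}

(b) Apply \eqref{KB} to $\partial\hat M$. By continuity and \eqref{mom}, there
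are $T,\beta,\delta>0$ such that $\E\,d(F_Tx,F_Ty)^\beta<d(x,y)^\beta$ when
$0<d(x,y)<\delta$. The function $\psi=\min(d,\delta)^\beta$ therefore
satisfies $P_T\psi\le\psi$, strictly on $\{0<d<\delta\}$. So no stationary
measure of the two-point motion charges that set. An ergodic one that did not
live on the diagonal would have its support in $\{d\ge\delta\}$, contrary to
hypothesis. Hence every stationary measure on $\hat M$ is carried by
$\partial\hat M$, and \eqref{KB} gives
\begin{equation}\label{finite}
\max_{\hat M}\E\chi_T<0\qquad\text{for some }T.
\end{equation}
Now \eqref{mom} and the Markov property give \eqref{UR}.

(a) By \eqref{UR}, the one-point semigroup contracts the Wasserstein distance
of the metric $d^\beta$ at large times. This gives uniqueness and convergence
in law. Integrating \eqref{UR} against $\mu\times\mu$ shows that the sample
measures are point masses. Letting $y\to x$ and using Fatou's lemma and
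Jensen's inequality gives $\lmax\le-c/\beta$. By \eqref{UR} again, stationary
measures of the two-point motion live on the diagonal. So for each
$\lambda>\lmax$, \eqref{KB} and \eqref{mom} give $T,\beta,C'$ with
\[
\E\sup_{nT\le t\le(n+1)T}d(F_tx,F_ty)^\beta\le C'e^{\beta\lambda nT}.
\]
The almost sure rate follows from the Borel--Cantelli lemma.

(c) By Jensen's inequality \eqref{UR} implies \eqref{finite}, so the two are
equivalent. Condition \eqref{finite} is open by Lemma~\ref{flow} and dominated
convergence.
\end{pf}

A set of oscillators that contains the parents of all its members is itself a
network; we call it a {\it subnetwork}. Subnetworks of a uniformly reliable
network are uniformly reliable. So are finite unions of uniformly reliable
subnetworks, since $\beta$ in \eqref{UR} can be decreased by Jensen's
inequality. The empty network, whose phase space is a point, counts as
uniformly reliable.

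%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{One oscillator downstream of a reliable network}

\subsection{The skew product and its fiber maps}

Let $B_k$ be the subnetwork of ancestors of $k$, and let
$\bar B_k=B_k\cup\{k\}$.

\begin{definition}
Suppose $B_k$ is uniformly reliable, with stationary measure $\mu$. Oscillator
$k$ is {\rm driven} if $\eps_k\ne0$ or $u_k$ is not $\mu$-a.e.\ constant.
\end{definition}

\begin{theorem}\label{T1}
Suppose $B_k$ is uniformly reliable, and fix all parameters except $\omega_k$.
\begin{itemize}
\item[(a)] If $k$ is driven, then $\bar B_k$ is uniformly reliable for all
$\omega_k>0$ outside a set that has finitely many points in each bounded
interval.
\item[(b)] If $k$ is not driven, then $\bar B_k$ is not uniformly reliable for
any $\omega_k$.
\end{itemize}
\end{theorem}

The proof occupies this section. We drop the index $k$ from
$\theta_k,\omega_k,u_k,\eps_k$. Let $n=|B_k|$, let $F_t$ now denote the flow of
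$B_k$ on $\T^n$, and put $X(t)=F_tx$. The flow of $\bar B_k$ is the skew
product $(x,\theta)\mapsto(F_tx,f_t\theta)$, where the circle diffeomorphism
$f_t$ depends on $(x,W)$. The integrated {\it input} of oscillator $k$ is
\[
U(t)=\int_0^tu(X(t'))\,dt'+\eps W^{s(k)}(t).
\]

We say we are in the {\it projective case} if the noise is of Stratonovich
type or $\eps=0$. In this case the classical substitution $v=-\cot\pi\theta$
gives
\begin{equation}\label{ric}
dv=\pi\omega(1+v^2)\,dt+dU .
\end{equation}
To linearize this equation, put
\[
J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad
Z=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad
H=\begin{pmatrix}1&U\\U&1+U^2\end{pmatrix}.
\]
For any $\omega\in\C$ and any continuous real $U$ with $U(0)=0$, define the
{\it transfer matrix}
\begin{equation}\label{can}
A(t)=(I+U(t)Z)\,Y(t),\qquad\text{where}\quad J\dot Y=\pi\omega HY,\quad Y(0)=I.
\end{equation}
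If $U$ is $C^1$, then $\dot A=(-\pi\omega J+\dot UZ)A$, and the ratio
$v=y_1/y_2$ of the entries of $y=A(t)y(0)$ solves \eqref{ric}. By continuity in
$U$, the fiber map $f_t$ is the M\"obius map $A(t)$ in the coordinate $v$, and
transfer matrices multiply when inputs are concatenated. The matrix $A(t)$ has
determinant $1$, is entire in $\omega$, and equals $I+U(t)Z$ at $\omega=0$.

\subsection{Invariant families as the only obstruction}

Call $\omega>0$ {\it exceptional} if there is a measurable family of
probability measures $\nu_x$ on $S^1$, $x\in\T^n$, such that
\begin{equation}\label{inv}
(f_1)_*\nu_x=\nu_{F_1x}\qquad\text{for }\mu\times\PP\text{-a.e. }(x,W).
\end{equation}
The same relation then holds at all positive integer times.

\begin{proposition}\label{nonexc}
If $\omega$ is not exceptional, then $\bar B_k$ is uniformly reliable.
\end{proposition}

We use the invariance principle in the following form
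\cite[Theorem F]{Mal}. Let $\sigma$ be a measure-preserving map of a standard
Borel probability space. Let $(\eta,\theta)\mapsto(\sigma\eta,f_\eta\theta)$ be
a measurable skew product with $f_\eta\in{\rm Homeo}(S^1)$. Consider an
invariant probability measure over the given one, with fiber measures
$\nu_\eta$. Then either $(f_\eta)_*\nu_\eta=\nu_{\sigma\eta}$ a.e., or the
contraction exponent
\[
\limsup_{\theta'\to\theta}\ \limsup_{j\to\infty}\ \frac1j
\log d(f^j_\eta\theta,f^j_\eta\theta')
\]
has negative integral. Here $f^j_\eta$ is the fiber map of the $j$th iterate.

\begin{pf}[Proof of Proposition \ref{nonexc}]
We check the hypotheses of Proposition~\ref{crit}(b). An ergodic stationary
measure $\hat\mu$ of $\bar B_k$ projects to $\mu$; let $\nu_x$ be its fiber
measures. Take $\eta=(x,W)$ and $\sigma\eta=(F_1x,W(1+\cdot)-W(1))$. The
measure $\hat\mu\times\PP$ is invariant, with fiber measures $\nu_x$. Since
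\eqref{inv} fails, for a set of $(\eta,\theta)$ of positive measure there is
$\theta'\ne\theta$ such that $d_j=d(f_j\theta,f_j\theta')$ decays
exponentially.

We pass to derivatives as in \cite[Proposition 3.3]{Mal}. Let
\[
e_\delta(\eta)=\sup_{0<d(\vartheta,\vartheta')\le\delta}
\Big|\log\frac{d(f_1\vartheta,f_1\vartheta')}{d(\vartheta,\vartheta')}
-\log f_1'(\vartheta)\Big| .
\]
These functions are bounded by $2\log L_1$ and decrease to $0$ with $\delta$,
so their Birkhoff limits also decrease to $0$ a.e. As $d_j\to0$, it follows
that $\frac1j(\log d_j-\log f_j'(\theta))\to0$. The fiber exponent
$\lim\frac1t\log f_t'(\theta)$ is a.e.\ constant, so it is negative. The
exponents of the skew product are those of the base together with the fiber
exponent \cite[Proposition 3.5]{II}. Hence $\lmax<0$ for $\hat\mu$.

Now let $m$ be an ergodic stationary measure of the two-point motion of
$\bar B_k$. By \eqref{UR} for $B_k$, it is carried by pairs $(x,\theta)$,
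$(x,\theta')$ with the same base point. If $\eps\ne0$, large kicks bring both
$\theta$ and $\theta'$ arbitrarily close to $0$, so $\supp m$ meets the
diagonal by (S). If $\eps=0$, the maps $f_t$ are projective and satisfy
\[
\sin^2\pi(f_t\theta-f_t\theta')=f_t'(\theta)f_t'(\theta')\sin^2\pi(\theta-\theta').
\]
Both marginals of $m$ have negative fiber exponent, so the right side tends to
$0$ a.s. Again $\supp m$ meets the diagonal.
\end{pf}

\begin{lemma}\label{private}
If $k$ hears a stimulus that no ancestor of $k$ hears, then no $\omega$ is
exceptional.
\end{lemma}

\begin{pf}
Assume \eqref{inv}. Fix $x$ and the other stimuli so that it holds for a.e.\
path $W^{s(k)}$. The right side does not depend on this path, so by continuity
$(f_1)_*\nu_x$ is the same for all paths. Let $f_t$ correspond to the zero
path. Compare it with a path that moves rapidly to the value $w$ at a time
$t\in[0,1)$ and then stays there. In the limit we find that $(f_t)_*\nu_x$ is
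invariant under the flow of $z$, so it equals $\delta_0$. Thus $f_t(0)=0$ for
all $t<1$. This is impossible, since the velocity at $\theta=0$ is $\omega>0$.
\end{pf}

\subsection{Exceptional frequencies are locally finite}

\begin{proposition}\label{discrete}
In the projective case, if $k$ is driven, then each bounded interval contains
only finitely many exceptional frequencies.
\end{proposition}

We first collect what is needed from spectral theory. Let $\HH^\pm$ be the
upper and lower half-planes, with closures taken in the Riemann sphere. For
$y=A(t)y(0)$ one computes
\[
\frac d{dt}\im(y_1\bar y_2)=\pi\im\omega\,(|y_1|^2+|y_2|^2).
\]
So if $\omega\in\HH^+$ and $t>0$, then $A(t)$ maps $\overline{\HH^+}$ into
$\HH^+$, and $A(t)^{-1}$ maps $\overline{\HH^-}$ into $\HH^-$. The nested discs
$A(t)^{-1}\overline{\HH^-}=Y(t)^{-1}\overline{\HH^-}$ are the Weyl discs of the
canonical system in \eqref{can}.

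De Branges' theorem (\cite{dB}; see \cite[Chapters 3 and 5]{Rem}) says the
following. Consider a canonical system on $[0,\infty)$ whose coefficient
matrix is real, nonnegative definite and of trace $1$. Then its Weyl discs
shrink to a point. This point is a holomorphic function of the spectral
parameter, and that function determines the coefficient matrix a.e.

Our $H$ has trace at least $2$, and the time change $\int_0^t\tr H$ normalizes
it to $\hat H=H/\tr H$. From $\hat H$ we recover the original time as
$\int\hat H_{11}$, and the input as $\hat H_{12}/\hat H_{11}$. Also,
\eqref{ric} is preserved by the reversal $v(t)\mapsto-v(-t)$,
$U(t)\mapsto-U(-t)$. For an input defined on all of $\R$, with transfer
matrices $A(t_1,t_2)$ from time $t_1$ to time $t_2$, we therefore have:

\begin{itemize}
\item[(W)] The formulas
\[
\{r(\omega)\}=\bigcap_{t>0}A(0,t)^{-1}\overline{\HH^-},\qquad
\{p(\omega)\}=\bigcap_{t>0}A(-t,0)\overline{\HH^+}
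\]
define holomorphic functions $r:\HH^+\to\HH^-$ and $p:\HH^+\to\HH^+$. The
function $r$ determines the increments of $U$ on $[0,\infty)$, and $p$
determines those on $(-\infty,0]$.
\end{itemize}

The next lemma is where we use that $k$ is driven.

\begin{lemma}\label{bridge}
Let $k$ be driven and let $X(0)$ have law $\mu$. There is an integer $T$ such
that $U|_{[0,T]}$ is not a.s.\ equal to a Borel function of $(X(0),X(T))$.
\end{lemma}

\begin{pf}
For every starting point $x$ there are a time $t$ and a path $W$ at which the
derivative of $U(t)$ with respect to $W$ is nonzero. Otherwise $U$ would be
independent of $W$. This would force $\eps=0$, and then $u(F_tx)$ would be
nonrandom for all $t$. Since $F_tx\to\mu$ in law, $u$ would be $\mu$-a.e.\
constant, and $k$ would not be driven.

Start at a point $x^*\in\supp\mu$ and apply this observation $n+1$ times, each
time from the point just reached. We get times $0=t_0<\dots<t_{n+1}$, a path
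$W^*$, and directions $h_j$ vanishing on $[0,t_{j-1}]$, such that the matrix
$(\partial_{h_j}U(t_i))_{1\le i,j\le n+1}$ at $(x^*,W^*)$ is triangular with
nonzero diagonal. Take an integer $T\ge t_{n+1}$. The matrix stays invertible if
we replace the $h_j$ by nearby smooth paths and let $(x,W)$ range over a small
neighborhood of $(x^*,W^*)$. This neighborhood has positive measure.

Suppose $U|_{[0,T]}=\Phi(X(0),X(T))$ a.s. By (CM), there is $(x,W)$ in the
neighborhood such that this identity holds along $W+\sum s_jh_j$ for a.e.\ $s$.
Near $s=0$ the map $s\mapsto(U(t_i))_i$ is injective. So the $C^1$ map
$s\mapsto X(T)\in\T^n$ is injective on a full-measure subset of a ball in
$\R^{n+1}$. But near a point of maximal rank it is, in $C^1$ coordinates, a
linear map with nontrivial kernel. By Fubini's theorem such a map is not
injective on any set of full measure.
\end{pf}

\begin{pf}[Proof of Proposition \ref{discrete}]
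{\it Step 1: resampling.} Take $T$ from Lemma~\ref{bridge}. Let
$(x_j)_{j\in\mathbb Z}$ be the stationary process $X$ observed at the times
$jT$. Given this sequence, choose inputs $U_j,\tilde U_j$, $j\in\mathbb Z$, all
independently, where $U_j$ and $\tilde U_j$ have the conditional law of
$U|_{[0,T]}$ given $X(0)=x_j$ and $X(T)=x_{j+1}$. The sequence
$(x_j,U_j,\tilde U_j)$ is stationary. By Lemma~\ref{bridge}, $U_0\ne\tilde U_0$
with positive probability. Let $A_j,\tilde A_j$ be the transfer matrices of
$U_j,\tilde U_j$, and put
\[
C_j=A_j^{-1}\tilde A_j,\qquad M_j=A_{j-1}\cdots A_0,\qquad D_j=M_j^{-1}C_jM_j .
\]
These are random entire functions of $\omega$. The underlying probability space
does not depend on $\omega$.

\medskip\noindent{\it Step 2: an identity for all complex frequencies.}
Suppose there is a bounded sequence of distinct exceptional frequencies. At
each of them, almost surely, both $A_j$ and $\tilde A_j$ send $\nu_{x_j}$ to
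$\nu_{x_{j+1}}$ for all $j$. Hence $C_0$ and all the $D_j$ preserve
$\nu_{x_0}$.

By Furstenberg's lemma \cite{Fur}, the stabilizer in $SL_2(\R)$ of a
probability measure on the projective line is compact, unless the measure is
carried by at most two points. A compact subgroup fixes a point of $\HH^+$. In
either case $C_0^2$ and $D_j^2$ have a common fixed point on the Riemann
sphere.

Two $2\times2$ complex matrices $C,D$ have a common eigenvector if and only if
$\det(CD-DC)=0$; this is seen by putting $C$ in Jordan form. Using
$C^2=(\tr C)C-I$ for $C\in SL_2$, we obtain
\[
(\tr C_0)^2(\tr C_j)^2\det(C_0D_j-D_jC_0)=0
\]
along our sequence. The left side is entire, so it vanishes identically. Both
traces equal $2$ at $\omega=0$, so the determinant vanishes identically. Thus,
almost surely,
\begin{equation}\label{common}
\begin{gathered}
\text{for all $\omega\in\C$ and $j\ge1$,}\\
\text{$M_j$ maps some fixed point of $C_0$ to a fixed point of $C_j$.}
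\end{gathered}
\end{equation}

\noindent{\it Step 3: choice of a frequency.} Concatenate the $U_j$ into an
input on $\R$, and let $p_j,r_j$ be the functions in (W) based at time $jT$.
Then $A_jp_j=p_{j+1}$ and $A_jr_j=r_{j+1}$. The matrix $C_0$ fixes $p_0$ exactly
when $\tilde A_0p_0=p_1$. It fixes $r_0$ exactly when
$\tilde A_0^{-1}r_1=r_0$.

Now $\tilde A_0p_0$ and $\tilde A_0^{-1}r_1$ are what $p_1$ and $r_0$ become
when $U_0$ is replaced by $\tilde U_0$. If $U_0\ne\tilde U_0$, then by (W) each
of the two equalities holds for only countably many $\omega\in\HH^+$. By
Fubini's theorem we can fix a nonrandom $\omega\in\HH^+$ such that, with
positive probability, $C_0$ fixes neither $p_0$ nor $r_0$.

\medskip\noindent{\it Step 4: contradiction.} Use the coordinates
$\varphi_j(v)=(v-p_j)/(v-r_j)$. Let $\mathcal G_j$ be the event that all fixed
points of $C_j$ satisfy $R^{-1}\le|\varphi_j|\le R$. By Step 3, $\mathcal G_0$
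has positive probability for large $R$.

The map $\varphi_jM_j\varphi_0^{-1}$ fixes $0$ and $\infty$, so it is
multiplication by a number $\kappa_j$. Since $|p_j-r_j|\ge\im p_j$,
\[
|\kappa_j|=|M_j'(p_0)|\,\frac{|p_0-r_0|}{|p_j-r_j|}
\le\frac{|p_0-r_0|}{\im p_0}\ \prod_{i=0}^{j-1}
\frac{|A_i'(p_i)|\im p_i}{\im p_{i+1}},
\]
where primes denote derivatives of M\"obius maps. By the Schwarz--Pick lemma,
each factor of the product is strictly less than $1$. The factors form a
stationary sequence, so $\kappa_j\to0$ a.s.\ by Poincar\'e recurrence.

On the other hand, \eqref{common} gives $|\kappa_j|\ge R^{-2}$ on
$\mathcal G_0\cap\mathcal G_j$. By recurrence again, almost every point of
$\mathcal G_0$ lies in infinitely many $\mathcal G_j$. This is a contradiction.
\end{pf}

\begin{pf}[Proof of Theorem \ref{T1}]
In the projective case, (a) follows from Propositions \ref{nonexc} and
\ref{discrete}. In the remaining case the noise is of It\^o type and
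$\eps\ne0$. By our convention Lemma~\ref{private} then applies, and (a) follows
from Proposition~\ref{nonexc}.

For (b), we have $\eps=0$, and $u$ is constant on $\supp\mu$. So over any
$x\in\supp\mu$ the map $f_t$ is a nonrandom circle diffeomorphism. It has
derivative $1$ somewhere, which contradicts \eqref{UR} for large $t$.
\end{pf}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Reliability of acyclic networks}

\subsection{Typical parameters}

\begin{definition}
An oscillator $j$ in a uniformly reliable subnetwork is {\rm mute} if
$g(\theta_j)$ is a.e.\ constant for the stationary measure. A network is {\rm
blocked} if for some $k$ the subnetwork $B_k$ is uniformly reliable,
$\eps_k=0$, and every parent of $k$ is mute.
\end{definition}

A network with a free-rotating oscillator is blocked for trivial reasons.
Here is our main result.

\begin{theorem}\label{T2}
Fix an acyclic graph, the assignment of stimuli, and the amplitudes $\eps_i$.
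Take as parameters the frequencies $\omega_i>0$ and the couplings
$a_{ji}\neq0$ on the edges.
\begin{itemize}
\item[(a)] A blocked network is not uniformly reliable. For Lebesgue-a.e.\
choice of parameters, a network that is not blocked is uniformly reliable.
\item[(b)] Suppose no oscillator is free-rotating. Then the network is not
blocked if either
\begin{itemize}
\item[(i)] all couplings are positive, or
\item[(ii)] $zg\le\frac1\pi$ and $z^2|g'|\le\frac1\pi$ on $S^1$, and
$\;2\sum_j|a_{ji}|+\eps_i^2<\pi\omega_i$ for every $i$.
\end{itemize}
In each of these two regions, therefore, $\lmax<0$ and the other conclusions of
Proposition~\ref{crit}(a) hold on an open set of full measure.
\end{itemize}
\end{theorem}

Part (b) rests on a simple test for spiking.

\begin{lemma}\label{spike}
Let $j$ belong to a uniformly reliable network with stationary measure $\mu$.
If $\eps_j\ne0$ or $\pi\omega_j+\int u_j\,d\mu>0$, then $j$ is not mute.
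\end{lemma}

\begin{pf}
It suffices to show that $\theta_j$ takes all values on $\supp\mu$. The
velocity at $\theta_j=0$ is positive, so the support contains a point with
$\theta_j\ne0$. If $\eps_j\ne0$, apply kicks to this point and use (S).

If $\eps_j=0$, follow a typical stationary trajectory. Suppose $\theta_j$
avoids $0$ from some time on. Then $v=-\cot\pi\theta_j$ stays finite and
satisfies $\dot v=\pi\omega_j(1+v^2)+u_j$. By the ergodic theorem
$v\to+\infty$. Since $u_j$ is bounded, $v$ then blows up in finite time, a
contradiction. So $\theta_j$ crosses $0$ infinitely often, always in the
positive direction, and hence goes around the circle.
\end{pf}

\begin{pf}[Proof of Theorem \ref{T2}]
(a) The first assertion follows from Theorem~\ref{T1}(b). For the second, let
$\mathcal N_k$ be the set of parameters for which $B_k$ is uniformly reliable,
$\bar B_k$ is not, and $k$ has a stimulus or a parent that is not mute.

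Order the oscillators so that parents come first. If the network is not
uniformly reliable, there is a first $k$ for which $\bar B_k$ is not. Then
$B_k=\bigcup_{j\in B_k}\bar B_j$ is uniformly reliable. So the network is
blocked or its parameters lie in $\mathcal N_k$. It remains to show that
$\mathcal N_k$ is null.

On the open set where $B_k$ is uniformly reliable, its stationary measure is
unique and therefore depends continuously on the parameters. So does the
variance of each $g(\theta_j)$. Hence $\mathcal N_k$ is a Borel set. Fix
parameters of $B_k$ such that $B_k$ is uniformly reliable and $k$ has a
stimulus or a parent that is not mute. The vectors $(a_{jk})_{j\to k}$ for
which $k$ is not driven, if there are any, lie in a proper linear subspace. For
every other vector, Theorem~\ref{T1}(a) leaves only countably many values of
$\omega_k$. Fubini's theorem finishes the proof.

(b) We show that a uniformly reliable subnetwork, with stationary measure
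$\mu$, has no mute oscillator. In case (i) this is immediate from
Lemma~\ref{spike}.

In case (ii), put $\gamma_i=\int g(\theta_i)\,d\mu$. We claim that
$\gamma_i<2$, and assume inductively that this holds for the parents of $i$.
Let
\begin{equation}\label{Gamma}
\Gamma(\theta)=\int_0^\theta(g-1),
\end{equation}
a $C^2$ function on $S^1$ with $|\Gamma|\le1$. The generator applied to
$\Gamma(\theta_i)$ has mean zero:
\[
\int\Big[(g-1)(\omega_i+zu_i)+\frac{\eps_i^2}2\big(z^2g'+zz'(g-1)\big)\Big]d\mu=0,
\]
where $g$, $z$ and their derivatives are evaluated at $\theta_i$. The term
$zz'(g-1)$ is absent in the It\^o case. Both $z$ and $zg$ lie in
$[0,\frac1\pi]$, so $|z(g-1)|\le\frac1\pi$. Also $|z'|\le1$. Therefore
\[
\omega_i(\gamma_i-1)\le\frac1\pi\Big(2\sum_j|a_{ji}|+\eps_i^2\Big)<\omega_i ,
\]
which proves the claim. It follows that
$\int u_i\,d\mu\ge-2\sum_j|a_{ji}|>-\pi\omega_i$ for all $i$, and
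Lemma~\ref{spike} applies. The last sentence of the theorem follows from (a)
and Proposition~\ref{crit}(c).
\end{pf}

\noindent{\bf Remark on the size of region (ii).} For $b=\frac1{20}$, the
conditions on the pulse hold whenever $g\le40$ and $|g'|\le5000$, since
$z\le\pi b^2$ on $(-b,b)$. The region then contains all chains, of any length,
with $\omega_i\ge0.9$, couplings of either sign and size at most $1.2$, and a
stimulus of amplitude at most $1$ at the head. These are the magnitudes used in
\cite[Sect.~4.2]{II}.

\bigskip\noindent{\bf Remark on negative exponents and single sinks.} Suppose
$g$ is not constant on any interval where it is positive. Then a mute oscillator
$j$ has $g(\theta_j)=0$ a.e. Indeed, $\eps_j=0$ by Lemma~\ref{spike}. A positive
constant value of $g(\theta_j)$ would make $\theta_j$ constant in time, hence
a.e.\ constant. Then $u_j$ would be constant too, contrary to
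Theorem~\ref{T1}(b). So in a blocked network some oscillator rotates rigidly in
the stationary regime, and every ergodic stationary measure has a zero
exponent. For such $g$ and a.e.\ parameters, then, $\lmax<0$ for one ergodic
stationary measure already implies uniform reliability. For acyclic networks
this justifies the identification of $\lmax<0$ with reliability made in
\cite{I,II}.

\subsection{Networks with no exceptional parameters}

Add the stimuli to the graph as nodes, with an edge $\alpha\to i$ when $i$
hears $W^\alpha$.

\begin{theorem}\label{T3}
Suppose that for every oscillator $k$ of an acyclic network there is a stimulus
$\alpha$ from which exactly one directed path leads to $k$, say
\[
\alpha\to i_0\to\dots\to i_\ell=k,
\]
and that either $\ell\le1$, or $\ell=2$ and $a_{ji_1}\ge0$ for all $j\ne i_0$.
Then the network is uniformly reliable.
\end{theorem}

This covers, for all parameter values, chains of at most three oscillators
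stimulated at the head. It also covers every acyclic network in which each
oscillator has its own independent stimulus, however weak. The latter is the
way suggested in \cite{II} to secure a density.

\begin{pf}
By induction along the graph and Proposition~\ref{nonexc}, we may assume that
$B_k$ is uniformly reliable, and must show that no frequency $\omega$ of $k$ is
exceptional. We use the notation of Sect.~2. By Lemma~\ref{private} we may
assume that $\ell\ge1$ and that we are in the projective case. Write
$\vartheta_r=\theta_{i_r}$. Since the path is unique, the only coordinates of
$B_k$ affected by $W^\alpha$ are $\vartheta_0,\dots,\vartheta_{\ell-1}$, and
each oscillator on the path is affected only through its predecessor.

\medskip\noindent{\it Step 1: overlapping pulses.} We find $x^*\in\supp\mu$ at
which $z(\vartheta_r)g'(\vartheta_r)\ne0$ for all $r<\ell$. By (S), we may move
within the support using any paths and kicks. After flowing briefly with $W=0$,
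all the $\vartheta_r$, $r<\ell$, are nonzero.

If $\ell=2$, we first position $\vartheta_1$. If $i_1$ has a stimulus, use a
kick. If not, kick $\vartheta_0$ to $\frac12$ and choose $W^\alpha$ so as to
hold it there. Then $\dot\vartheta_1\ge\omega_{i_1}$ by the sign assumption,
and we wait until $z(\vartheta_1)g'(\vartheta_1)\ne0$. For either value of
$\ell$, a final kick by $W^\alpha$ puts $\vartheta_0$ in position and moves
nothing else.

\medskip\noindent{\it Step 2: full rank.} We claim that at $x=x^*$, $W=0$, the
map
\begin{equation}\label{endpoint}
W^\alpha\longmapsto\big(\vartheta_0(1),\dots,\vartheta_{\ell-1}(1),A(1)\big)
\in\T^\ell\times SL_2(\R)
\end{equation}
has surjective derivative. In a smooth direction $h$, the variations $\eta_r$
of $\vartheta_r$ start at $0$ and satisfy
\[
\dot\eta_0=c_0\eta_0+\kappa_0\dot h,\qquad
\dot\eta_r=c_r\eta_r+\kappa_r\eta_{r-1}\quad(0<r<\ell),
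\]
\[
A(1)^{-1}\delta A(1)=\int_0^1\kappa_\ell\,\eta_{\ell-1}\,A^{-1}ZA\,dt .
\]
The $c_r$ are continuous functions of time, and
\[
\kappa_0=\eps_{i_0}z(\vartheta_0),\qquad
\kappa_r=a_{i_{r-1}i_r}z(\vartheta_r)g'(\vartheta_{r-1}),\qquad
\kappa_\ell=a_{i_{\ell-1}k}\,g'(\vartheta_{\ell-1}).
\]
By Step 1, none of these vanishes on some interval $[0,\tau]$.

Suppose a covector $(\xi_0(1),\dots,\xi_{\ell-1}(1),\Xi)$ annihilates all
variations, where $\Xi$ is a linear form on $\mathfrak{sl}_2(\R)$. Put
$\xi_\ell(t)=\Xi(A(t)^{-1}ZA(t))$, and solve
$-\dot\xi_r=c_r\xi_r+\kappa_{r+1}\xi_{r+1}$, $r<\ell$, backward from $t=1$.
Differentiating $\sum_{r<\ell}\xi_r\eta_r$ shows that the covector takes the
value $\int_0^1\xi_0\kappa_0\dot h\,dt$ on the variation. So $\xi_0=0$ on
$[0,\tau]$, and then successively $\xi_1=\dots=\xi_\ell=0$ there.

The matrix $A^{-1}ZA$ is nilpotent, and its kernel is spanned by $A^{-1}e_1$.
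This line moves, because $\frac d{dt}A^{-1}e_1=\pi\omega A^{-1}e_2$. Three
nonzero nilpotent matrices with distinct kernels span $\mathfrak{sl}_2(\R)$.
Hence $\Xi=0$, and then all the $\xi_r$ vanish on $[0,1]$. This proves the
claim.

\medskip\noindent{\it Step 3: no invariant family.} Choose $\ell+3$ smooth
directions $h_j$ on which the derivative of \eqref{endpoint} is invertible.
This persists for $(x,W)$ near $(x^*,0)$. If \eqref{inv} held, then by (CM) we
could choose such an $(x,W)$ so that it holds along $W+\sum s_jh_j$ for a.e.\
$s$. The remaining coordinates $y$ of $F_1x$ do not depend on $s$. So the set
\[
\{(\vartheta,A)\in\T^\ell\times SL_2(\R):\ A_*\nu_x=\nu_{(\vartheta,y)}\}
\]
would have positive measure. But each slice with $\vartheta$ fixed is empty or
a coset of the stabilizer of $\nu_x$. That stabilizer is a proper closed
subgroup, so it has Haar measure zero. This is a contradiction.
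\end{pf}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples: zero exponents in chains of four}

Consider the chain $1\to2\to3\to4$, with a stimulus at oscillator $1$ only. No
oscillator is free-rotating. By Theorem~\ref{T3}, the subnetwork $\{1,2,3\}$ is
uniformly reliable. Its stationary measure $\mu$ is unique, so it is carried by
any nonempty compact set that trajectories cannot leave.

The measure $\mu$ also has a density. To see this, use \eqref{endpoint} with
$k=3$ and compose with $A\mapsto A\theta_3$. On a set of $(x,W)$ of positive
measure, the time-one state in $\T^3$ is then a submersive function of $s$ near
$s=0$. By (CM), $\mu$ is not carried by a Lebesgue-null set. Diffeomorphisms
preserve absolute continuity, so the absolutely continuous part of $\mu$ is
stationary. By uniqueness it is all of $\mu$.

In both examples below, the fiber maps of oscillator $4$ over $\supp\mu$ have
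derivatives bounded above and below, uniformly in time and in the noise. It
follows that {\it $\lmax=0$ for every ergodic stationary measure}. Moreover,
any limit of the time averages of $\mu\times{\rm Leb}$ is bounded by a multiple
of $\mu\times{\rm Leb}$, so it is a stationary measure with a density. Thus the
hypotheses of \cite[Theorem 2]{II} hold, and its inequality is an equality.

\subsection{Blocking by inhibition}

\noindent{\bf Example 1} {\it (An open set of parameters with $\lmax=0$, for
any pulse $g$).} Begin with $\omega_2=8\pi$, $\omega_3=1$, $a_{12}=0$ and
$a_{23}=-2\pi$. Put $v=-\cot\pi\theta_3$ and $y=v+\frac14\Gamma(\theta_2)$, with
$\Gamma$ as in \eqref{Gamma}. Then
\[
\dot y=\pi(1+v^2)-2\pi g(\theta_2)+2\pi\big(g(\theta_2)-1\big)=\pi(v^2-1).
\]
Since $|y-v|\le\frac14$, we have $\dot y<0$ at $y=-\frac12$ and $\dot y>0$ at
$y=-\frac32$. These strict inequalities persist for all
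$(\omega_2,\omega_3,a_{12},a_{23})$ near the chosen values, whatever $\theta_1$
does. Take any such parameters with $a_{12}\ne0$; the other parameters are
arbitrary.

The band $|y+1|\le\frac12$ carries $\mu$. On it $|v|\le\frac74<\cot\pi b$, so
$g(\theta_3)=0$. Oscillator $3$ is mute and oscillator $4$ rotates rigidly.
Blocking therefore cannot be dropped from Theorem~\ref{T2}(a), even when no
oscillator is free-rotating.

\subsection{Transparent pulses}

The next mechanism is the one behind the critical energies of continuum
Bernoulli--Anderson models \cite{DSS}: a scatterer has no reflection at certain
frequencies. Here phase locking makes all the scatterers identical.

\bigskip\noindent{\bf Example 2} {\it (An excitatory chain with $\lmax=0$ for
infinitely many $\omega_4$).} Let $g$ be proportional to $(b^2-\theta^2)^3$ on
$[-b,b]$.

We first lock oscillator $3$ a quarter period behind oscillator $2$. Take
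$\omega_2=1$, $a_{23}=a>0$ and $\omega_3=1-\frac a{2\pi}$, and put
$\phi=\theta_3-\theta_2$. When $a_{12}=0$,
\[
\dot\phi=a\Big(z(\theta_2+\phi)g(\theta_2)-\frac1{2\pi}\Big).
\]
The mean of the bracket over $\theta_2$ is $-\kappa\cos2\pi\phi$, where
$\kappa=\frac1{2\pi}\int g(\theta)\cos2\pi\theta\,d\theta>0$. Let
$Q(\theta_2,\phi)$ be the integral from $0$ to $\theta_2$ of the bracket minus
its mean. Then $y=\phi-aQ$ satisfies
$\dot y=-a\kappa\cos2\pi y+O(a^2)$.

Fix $a$ so small that the vector field points strictly into the band
$|y+\frac14|\le\frac1{40}$, and that $|\phi+\frac14|<\frac1{20}$ on this band.
Then fix $a_{12}>0$ so small that the field still points inward. The band
carries $\mu$, and on it $d(\theta_2,\theta_3)>\frac15\ge2b$. So oscillator $3$
receives no input while it crosses $[-b,b]$. Oscillator $4$ therefore receives,
at random times, identical pulses
\[
u(t)=a_{34}\,g(\omega_3t),\qquad|t|\le\tau=b/\omega_3,
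\]
and rotates rigidly between them. Fix any $a_{34}>0$.

We now show that for infinitely many $\omega_4$ the passage through a pulse is
also a rigid rotation. With $\zeta=e^{2\pi i\theta_4}$ and
$\Omega=2\pi\omega_4$,
\begin{equation}\label{disc}
\dot\zeta=i\Omega\zeta-\tfrac i2u\,(1-\zeta)^2 .
\end{equation}
This equation acts by automorphisms of the unit disc. Let $\zeta(t)$ now be the
solution with $\zeta(-\tau)=0$. Since $u$ is even, $\overline{\zeta(-t)}$ is
also a solution. So if $\zeta(0)$ is real, then $\zeta(\tau)=0$, and the passage
is a rotation.

To estimate $\im\zeta(0)$, put $\zeta_*=\sum_{m=1}^5\Omega^{-m}c_m(t)$ on
$[-\tau,\tau]$, where
\[
c_1=\frac u2,\qquad c_{m+1}=-i\dot c_m-uc_m+\frac u2\sum_{j=1}^{m-1}c_jc_{m-j}.
\]
Then $\zeta_*$ solves \eqref{disc} up to an error $O(\Omega^{-5})$. By
induction $c_m(-t)=\overline{c_m(t)}$, so $\zeta_*(0)$ is real. The polynomial
$u$ vanishes to order exactly three at $-\tau$. At that point, therefore,
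$c_1=c_2=c_3=0$ and $c_4=\frac i2u'''(-\tau)\ne0$. The difference
$\eta=\zeta-\zeta_*$ satisfies
\[
\dot\eta=i\Big(\Omega+u-\frac u2(\zeta+\zeta_*)\Big)\eta+O(\Omega^{-5}),\qquad
\eta(-\tau)=-c_4(-\tau)\Omega^{-4}+O(\Omega^{-5}).
\]
Since $|\zeta|\le1$, Gronwall's inequality gives $\eta=O(\Omega^{-4})$. Hence
$\zeta+\zeta_*=O(\Omega^{-1})$ and $\dot\eta=i(\Omega+u)\eta+O(\Omega^{-5})$.
Integrating,
\[
\im\zeta(0)=-\frac{u'''(-\tau)}{2\,\Omega^4}
\cos\Big(\Omega\tau+\int_{-\tau}^0u\Big)+O(\Omega^{-5}).
\]
This changes sign infinitely often as $\Omega\to\infty$, and at each zero
$\lmax=0$.

All couplings are positive, so oscillator $4$ is driven by Lemma~\ref{spike}.
Thus the set excluded in Theorem~\ref{T1}(a) can be infinite. Also,
Theorem~\ref{T3} does not extend to $\ell=3$, even for excitatory networks.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{Conclusions}
\addcontentsline{toc}{section}{Conclusions}

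For acyclic networks of the form \eqref{model}, under the convention on the
noise in Sect.~1.1, we have shown the following.

\begin{enumerate}
\item {\it For almost all frequencies and couplings, blocking is the only
obstacle to uniform reliability.} In its absence the top exponent is strictly
negative and there is a single random sink. No density is assumed.

\item {\it Without free-rotating oscillators, reliability holds on an open set
of full measure} among excitatory networks and, for narrow pulses, in an
explicit range of mixed couplings that does not depend on the size of the
network.

\item {\it A driven oscillator downstream of a uniformly reliable network has a
locally finite set of exceptional frequencies.} In chains stimulated at the
head, this set is empty for the first three oscillators and can be infinite for
the fourth.

\item {\it Inhibition can produce a zero exponent on an open set of
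parameters}, even though every oscillator is connected to the stimulus.
\end{enumerate}

The proofs give no explicit lower bound on $|\lmax|$. They also use the
particular phase response curve $z$, through the Riccati equation. We have not
treated other response curves, or It\^o stimuli shared between an oscillator
and its ancestors.

\end{document}
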